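\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dis}{\operatorname{dis}}

\title{A Short Proof of the $O(\log K)$ Round Bound for the\\ Distributed $K$-Nearest Neighbors Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $K$-nearest neighbors problem asks which $K$ of $n$ data points lie closest to a query point. Fathi, Molla and Pandurangan showed that in the $k$-machine model, with distances of $O(\log n)$ bits, it can be solved in $O(\log K)$ rounds and $O(k\log K)$ messages, with high probability in $K$. Their algorithm has a sampling phase and a quickselect phase, and both are analyzed with Chernoff bounds.

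We prove the same bounds with a single loop, one expectation and Markov's inequality. The loop is a pared-down form of a selection procedure of H\"ubschle-Schneider and Sanders. Our observation is that the number of neighbors still missing shrinks by a constant factor in expectation in every iteration, so the number of candidates never has to be bounded.
\end{abstract}

\section{Introduction}

Nearest neighbor rules are a standard tool for classification and regression. To predict the label of a query point $q$, one finds the $K$ training points closest to $q$ and combines their labels. When the training set is spread over several machines, the main cost of this search is communication. Fathi, Molla and Pandurangan~\cite{FMP} bounded the number of communication rounds in terms of $K$ alone. This paper gives a shorter proof of their result. As they do, we write $\ell$ for $K$ from now on and reserve $k$ for the number of machines.

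\subsection{Model}

We use the $k$-machine model~\cite{KNPR} with the conventions of~\cite{FMP}. There are $k\ge2$ machines $M_1,\dots,M_k$, with a link between every two. Time is divided into synchronous rounds, and in a round each link can carry one message of $\Theta(\log n)$ bits. Local computation is free, and each machine has private random bits.

The $n$ data points are split among the machines in any way. Every machine knows $q$ and $\ell$, and the distance from a data point to $q$ can be written in $O(\log n)$ bits. We let $M_1$ act as the \emph{leader}.\footnote{When no leader is known, \cite{FMP} first runs the election algorithm of~\cite{KPPRT}, which takes $O(1)$ rounds and $O(\sqrt{k}\log^{3/2}k)$ messages and succeeds with high probability in $k$. The same step can precede our algorithm, with the same cost and failure probability.}

\subsection{The Selection Problem}

In the \emph{selection problem} the machines hold $n$ distinct keys from a totally ordered set, and must identify the $\ell$ smallest. Finding nearest neighbors is the case in which the keys are the distances to $q$, with ties broken consistently.

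\subsection{Our Results}

We prove the main result of~\cite{FMP} in the following form (Theorem~\ref{thm:main}). In the model above, a comparison-based randomized algorithm finds the $\ell$ nearest neighbors of $q$ and never returns a wrong answer. For $\ell\ge 2$ and any constant $c>0$, it uses $O(\log\ell)$ rounds and $O(k\log\ell)$ messages with probability at least $1-\ell^{-c}$. The hidden constants do not depend on $n$, on $k$, or on the placement of the points. The guarantee in~\cite{FMP} is likewise a high probability in $\ell$, as the sampling lemma there states. Our algorithm differs from theirs, and it also sends only distances, identifiers and counts.

The proof in~\cite{FMP} tracks the number of \emph{candidates}. Each machine first cuts or pads its input to $\ell$ points. A sample of $12\log\ell$ points per machine then reduces the $k\ell$ candidates to at most $11\ell$. Showing that this works, and loses no true neighbor, takes two Chernoff bounds and a union bound. Quickselect finishes the job, which requires a protocol for drawing a uniform pivot, a two-sided search interval and a third Chernoff bound.

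We track the number $r$ of neighbors \emph{still missing}. It starts at $\ell$ whatever $n$ and $k$ are, so no preliminary reduction is needed, and the algorithm never eliminates a candidate. The only estimate is that an iteration lowers $r$ by at least $r/6$ in expectation (Lemma~\ref{lem:drop}).

\subsection{Related Work}

Our pivot rule is due to H\"ubschle-Schneider, Sanders and M\"uller~\cite[Section~4.3]{HSM}. They take the minimum of a Bernoulli sample, whose rank is geometrically distributed, and use it to select a \emph{flexible} number of smallest keys, say between $\ell$ and $2\ell$, in an expected constant number of iterations. Their analysis already considers simply retrying after a bad pivot.

The closest algorithm to ours is that of H\"ubschle-Schneider and Sanders~\cite[Section~3.3.3]{HS}. They apply this rule, with sampling rate $1/r$, to exact selection and recurse on either side of the pivot. They offer it as a practical improvement, with the asymptotic bound of quickselect, which depends on $\log(k\ell)$. Algorithm~\ref{alg:select} is their procedure without the elimination of large keys and without the mirrored rule for large ranks. Our contribution is the analysis showing that this remainder already gives the theorem of~\cite{FMP}; we are not aware of an earlier statement of it. The step from an expected contraction to a tail bound is standard, and is known as multiplicative drift~\cite{DJW,DG}.

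The same bounds can also be assembled from older deterministic tools. One keeps the $\ell$ smallest keys of each machine, and then only the $\ell$ machines with the smallest minima; for reductions of this kind see~\cite{SaSu} and~\cite[Chapter~5]{San}. On the at most $\ell^2$ surviving keys one runs the weighted median method of Saukas and Song~\cite{SaSo}, which removes at least a quarter of the candidates per iteration. This route has the advantage of a worst-case guarantee. It needs two pruning arguments, a two-sided recursion and the weighted median lemma, none of which appears below. Our proof does not rely on any result cited in this subsection.

\subsection{Definitions}

Let $D$ be the set of $n$ data points, and let $\dis(x,q)$ be the distance from $x$ to $q$.

\begin{definition}[$\ell$-NN problem]\label{def:nn}
Given $q$ and an integer $1\le\ell\le n$, find a set $S\subseteq D$ of size $\ell$ such that $\dis(x,q)\le\dis(y,q)$ whenever $x\in S$ and $y\in D\setminus S$. As in~\cite{FMP}, each machine outputs the members of $S$ that it holds.
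\end{definition}

\section{The Algorithm}

We first solve the selection problem for distinct keys that each fit in a message. We then apply the solution to distances.

\subsection{Distributed Selection Algorithm}

Call a key \emph{remaining} if it has not yet been output. All machines keep a copy of the number $r$ of keys still to be output. In each iteration they draw a pivot $p$ and count the remaining keys that are at most $p$. If there are no more than $r$ of them, these keys are output. Otherwise nothing changes.

\begin{algorithm}[ht]
\caption{Selecting the $\ell$ smallest keys}\label{alg:select}
\begin{algorithmic}[1]
\State Every machine sets $r\gets\ell$.
\While{$r>0$}
  \State Every machine marks each of its remaining keys with probability $1/r$, independently and afresh. It sends the leader its smallest marked key, or $\infty$ if it has none.\label{line:first}
  \State The leader broadcasts the minimum $p$ of these $k$ values.
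  \State Every machine sends the leader the number of its remaining keys that are $\le p$.
  \State The leader broadcasts the sum $s$ of these $k$ numbers.\label{line:last}
  \If{$s\le r$}
    \State Every machine outputs its remaining keys that are $\le p$ and sets $r\gets r-s$.
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Correctness:}
The loop maintains that $r\ge0$ and that the keys output so far are exactly the $\ell-r$ smallest. This holds at the start. An iteration either changes nothing, or outputs the $s\le r$ smallest remaining keys and lowers $r$ by $s$. (This includes the case $p=\infty$, in which $s$ counts all remaining keys.) Hence the output is correct when $r=0$. The invariant also shows that there are always $n-\ell+r\ge r$ remaining keys.

\begin{lemma}\label{lem:drop}
Given any history after which $r\ge1$ keys are missing, the next iteration lowers $r$ by at least $r/6$ in expectation.
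\end{lemma}

\begin{proof}
Let $1\le j\le r$. The $j$-th smallest remaining key is the pivot exactly when it is marked and the $j-1$ smaller ones are not. This has probability
\[
\frac1r\Bigl(1-\frac1r\Bigr)^{j-1}\ \ge\ \frac1{er}.
\]
Indeed, the probability is $1$ if $r=1$, and for $r\ge2$ we have $(1-\frac1r)^{r-1}=(1+\frac1{r-1})^{-(r-1)}\ge\frac1e$. In this event $s=j$, so $r$ drops by $j$. These $r$ events are disjoint and $r$ never increases, so the expected drop is at least
\[
\sum_{j=1}^{r}\frac{j}{er}\ =\ \frac{r+1}{2e}\ \ge\ \frac r6. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:select}
Suppose the machines hold $n\ge\ell\ge1$ distinct keys, each of which fits in a message. Let $0<\epsilon<1$ and $t=\lceil 6\ln(\ell/\epsilon)\rceil$. With probability at least $1-\epsilon$, Algorithm~\ref{alg:select} stops within $4t$ rounds and sends at most $4(k-1)t$ messages. Whenever it stops, it has output exactly the $\ell$ smallest keys.
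\end{theorem}

\begin{proof}
Correctness was shown above. Let $r_i$ be the value of $r$ after $i$ iterations, with $r_i=0$ once the loop has ended. Then $r_0=\ell$, and Lemma~\ref{lem:drop} gives $\E[r_{i+1}]\le\frac56\E[r_i]$. By Markov's inequality, the probability that more than $t$ iterations are needed is
\[
\Pr[r_t\ge1]\ \le\ \E[r_t]\ \le\ \ell\,(5/6)^t\ \le\ \ell e^{-t/6}\ \le\ \epsilon .
\]
An iteration communicates only in the four Lines~\ref{line:first}--\ref{line:last}. Each of them takes one round and $k-1$ messages, since a message holds one key, the symbol $\infty$, or an integer between $0$ and $n$.
\end{proof}

\subsection{Distributed $\ell$-NN Algorithm}

Machine $M_i$ gives its $j$-th point $x$ the key $(\dis(x,q),i,j)$. Keys are compared lexicographically, so they are distinct, and they have $O(\log n)$ bits.\footnote{If $k$ is so large that $i$ does not fit in $O(\log n)$ bits, the at most $n$ nonempty machines first report to the leader, which numbers them consecutively. This costs two rounds and fewer than $2k$ messages.} The machines run Algorithm~\ref{alg:select} on these keys and output the corresponding points.

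\begin{theorem}[main result of~\cite{FMP}]\label{thm:main}
In the $k$-machine model with distances of $O(\log n)$ bits, this algorithm solves the $\ell$-NN problem for every placement of the points, and never returns a wrong answer. For $\ell\ge2$ and any constant $c>0$, it uses $O(\log\ell)$ rounds and $O(k\log\ell)$ messages with probability at least $1-\ell^{-c}$. For $\ell=1$ it always uses $O(1)$ rounds and $O(k)$ messages.
\end{theorem}

\begin{proof}
A smaller key never belongs to a more distant point, so the points with the $\ell$ smallest keys satisfy Definition~\ref{def:nn}. For $\ell\ge2$, apply Theorem~\ref{thm:select} with $\epsilon=\ell^{-c}$, so that $t=\lceil6(c+1)\ln\ell\rceil$. If a key occupies a constant number of messages, both bounds grow by that factor. For $\ell=1$ every key is marked, and the first iteration outputs the minimum and ends the loop.
\end{proof}

In~\cite{FMP}, round complexity is defined as the worst-case number of rounds of a Monte Carlo algorithm. To get a statement of that form, stop after $t$ iterations. The round and message bounds then hold in every run, and the answer is complete with probability at least $1-\ell^{-c}$.

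\section{Conclusion}

The $O(\log K)$ round and $O(k\log K)$ message bounds of Fathi, Molla and Pandurangan follow from a loop that computes one minimum and one sum per iteration. The proof is short because it counts missing neighbors. Neither the initial value of this count nor the lower bound on its expected decrease depends on the number of points, the number of machines, or the placement of the data.

\end{document}
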